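# How Much Capacity Does a Single Markovian Service Rate Policy Lose?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markovian Service Rate (MSR) policy schedules multiresource jobs by following a finite Markov chain that never reads the queues. Chen, Grosof, and Berg proved that every stabilizable workload is stabilized by some MSR policy, built from that workload's arrival rates. We ask what one MSR policy can do when it is not given the arrival rates but may change state when jobs arrive.

Fix a server and finitely many job types, with Poisson arrivals and exponential service requirements of known rates. Let $\delta^*(N)$ be the infimum of the $\delta$ for which one $N$-state policy is stable at every load below $1-\delta$. We determine the order of $\delta^*(N)$ for every such system. For large $N$, exactly four behaviors occur:

$$0,\qquad \Theta\!\left(\frac1{N^2\log\log N}\right),\qquad \Theta\!\left(\frac1{N\log N}\right),\qquad \Theta\!\left(\frac1N\right).$$

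A combinatorial condition on the possible schedules decides which one applies. The constants depend on the system, but the four rates do not depend on the number of job types. The classification is the same with free preemption, with setup times, and without preemption. Our results concern stability, not response time.

## 1 Introduction

A cloud server runs several jobs at once, provided that their combined demands for cores, memory and other resources fit. A scheduling policy is *throughput-optimal* if it keeps the queues stable whenever any policy could. MaxWeight has this property, but it reads the queue lengths and solves a packing problem at every decision.

Chen, Grosof, and Berg [1] proposed a simpler alternative. An MSR policy assigns a schedule to each state of a finite Markov chain and runs the schedule of the current state. They showed that the *class* of MSR policies is throughput-optimal: for every stabilizable vector of arrival rates, there is a stable MSR policy. MaxWeight satisfies this statement with the quantifiers exchanged, since one policy handles all arrival rates. This paper asks how close an MSR policy can come to that stronger guarantee.

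### 1.1 The Problem: One Policy for Many Workloads

The policies constructed in [1] have a fixed average schedule, which is costly when the mix of jobs is unknown. Consider the example in Section 7 of [1]. The server has capacities $(20,15,50)$, and three job types demand $(3,7,1)$, $(4,1,1)$ and $(10,1,5)$. Running alone, these types fit $2$, $5$ and $2$ jobs at a time.

To be stable at every load below $\rho$, a fixed average schedule must dominate $\rho\cdot(2,5,2)$. Every possible schedule satisfies $4u_1+3u_2+8u_3\le16$. Hence $\rho\le16/39\approx0.41$, however many states the policy has.

### 1.2 Our Goal: Policies That Listen to Arrivals

The model of [1] allows arrivals to trigger transitions of the chain, although the policies constructed there do not use this option. A chain that does use it has a stationary distribution that moves with the arrival rates. It can therefore adapt to the workload without reading a queue.

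Our goal is to decide when such a policy can be throughput-optimal. When it cannot, we want to know how much capacity an $N$-state policy must give up.

### 1.3 Our Solution: Four Classes of Systems

Table 1 gives the answer. The *conflict graph*, defined in Section 4, exists when all packing constraints reduce to pairwise conflicts between job types.

**Table 1.** The least capacity loss of an $N$-state MSR policy, for a fixed system and large $N$.

| Class | Conflict graph | Example | $\delta^*(N)$ |
|---|---|---|---|
| Pooled | no induced 3-path | one resource, all demands divide the capacity | $0$ |
| Nested | an induced 3-path, but no induced 4-path or 4-cycle | capacities $(1,1)$, demands $(1,0),(0,1),(1,1)$ | $\Theta(1/(N^2\log\log N))$ |
| Crossed | an induced 4-cycle, but no induced 4-path | the $2\times2$ switch | $\Theta(1/(N\log N))$ |
| Irregular | has an induced 4-path, or does not exist | three cores, demands $1$ and $2$ | $\Theta(1/N)$ |

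Our contributions are as follows.

- Section 5 relates MSR policies to rational functions with nonnegative coefficients, in both directions.
- Section 6 proves the three lower bounds. They show that no MSR policy is throughput-optimal outside the pooled class.
- Section 7 constructs matching policies. In particular, $O(1/\delta)$ states achieve loss $\delta$ in every fixed system, although the policy must adapt to many unknown rates at once.

## 2 Prior Work

**MSR Policies.** The closest work is [1], from which we take the model and the use of rarely visited switching states. Yao, Kowalik, and Grosof [2] extend non-preemptive MSR policies to continuous resource requirements, again with a chain precomputed for the workload. We know of no earlier bounds on the capacity that one MSR policy loses when the arrival rates are unknown.

**Scheduling with Limited Information.** MaxWeight [3] needs no arrival rates but reads the queue lengths. Mohan, Gopalan, and Kumar [4] obtain throughput-optimality on certain conflict graphs by observing only which queues are empty. Xu and Zhong [5] study how memory affects the capacity region when the queues are seen through a noisy channel. Our policies receive no feedback from the queues.

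**Bernoulli Factories.** Mossel and Peres [6] characterize the coins that a finite automaton can simulate exactly from a coin of unknown bias, in terms of rational functions. Niazadeh, Paes Leme, and Schneider [7] characterize the polytopes in which one can sample a vertex whose mean is exactly an unknown point. Their impossibility proof finds two nearby inputs, one requiring a vertex and the other forbidding it. Our Lemma 6 is a quantitative relative of that argument. Scheduling only requires the mean to dominate the input, which leads to a different classification.

**Finite-Memory Inference.** Hellman and Cover [8] use paths of states and rare transitions to amplify a likelihood ratio. Leighton and Rivest [9] use the Markov chain tree theorem to show that $N$ states estimate a coin's bias with optimal mean squared error $\Theta(1/N)$. We use both ideas.

**Rational Approximation.** Borwein [10] gives general upper bounds for approximation by rational functions with positive coefficients. We need sharp rates for specific functions, measured in states. Appendix C combines classical tools: the Fejér kernel, interpolation with prescribed poles, and a product estimate in the style of Newman [11].

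## 3 Model

### 3.1 Multiresource Jobs

There are $K$ job types. Type-$i$ jobs arrive as a Poisson process of rate $\lambda_i>0$ and have $\exp(\mu_i)$ service requirements, all independent. A *schedule* lists how many jobs of each type may run together. The set of possible schedules is finite and closed under removing jobs. Let $\beta_i\ge1$ be the largest number of type-$i$ jobs in any schedule.

We normalize by dividing coordinate $i$ of each schedule by $\beta_i$, and we put $x_i=\lambda_i/(\mu_i\beta_i)$. Let $\mathcal P\subseteq[0,1]^K$ be the convex hull of the normalized schedules. It contains the unit vectors $e_i$ and is closed under decreasing coordinates toward zero.

Write $\mathcal P_+$ for the points of $\mathcal P$ with all coordinates positive, and $x(J)=\sum_{i\in J}x_i$. The *load* is $\rho(x)=\min\{t:x\in t\mathcal P\}$. Note that $\rho(\mathbf 1)\le K$.

### 3.2 Scheduling Policies

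An *MSR policy* has finitely many states, each labeled with a schedule. A transition can be triggered, possibly at random, by a timer, a setup, a potential completion or an arrival. As in [1], each scheduled type-$i$ slot generates *potential completions* at rate $\mu_i$, whether or not a job occupies it.

The state is therefore a Markov chain whose transition rates are affine in $x$ with nonnegative coefficients. We require it to be irreducible for $x>0$. The policy may depend on everything in the model except the arrival rates. Let $\bar u(x)\in\mathcal P$ be its stationary mean normalized schedule.

### 3.3 Preemption

We use the three models of [1].

- A *pMSR* policy changes schedules freely.
- An *nMSR* policy removes a slot only at a potential completion of that slot.
- An *sMSR* policy removes slots by passing through exponential setup times.

In every model, slots can be added when there is room. Any schedule can be reduced to the empty schedule along a fixed finite route of switching states.

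### 3.4 Performance Metrics

The system is *stable* if, started empty, $\limsup_{T\to\infty}T^{-1}\int_0^T\mathbb E[\sum_iQ_i(t)]\,dt<\infty$. Here $Q_i$ is the number of type-$i$ jobs present.

The *capacity loss* $\delta(p)$ of a policy $p$ is the least $\delta\ge0$ such that $p$ is stable for all $x>0$ with $\rho(x)<1-\delta$. Thus $p$ is throughput-optimal exactly when $\delta(p)=0$. Let $\delta^*(N)$ be the infimum of $\delta(p)$ over policies with at most $N$ states.

### 3.5 Summary of Modeling Assumptions

The arrival rates are unknown but constant in time. The service rates are known, and timers may have any positive rates. The system is fixed as $N\to\infty$, so implied constants may depend on it.

## 4 Overview of Results

A graph $G$ on the job types is the system's *conflict graph* if $\mathcal P$ is the convex hull of the indicator vectors of the independent sets of $G$. A $k$-path is a path with $k$ vertices. Table 1 then defines four classes, and every system belongs to exactly one.

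**Theorem 1.** *Fix a system as in Section 3. In each of the pMSR, nMSR and sMSR models, for large $N$,*

$$\delta^*(N)=\begin{cases}0&\text{if the system is pooled,}\\ \Theta\big(1/(N^2\log\log N)\big)&\text{if it is nested,}\\ \Theta\big(1/(N\log N)\big)&\text{if it is crossed,}\\ \Theta(1/N)&\text{if it is irregular.}\end{cases}$$

*A throughput-optimal pMSR policy exists if and only if the system is pooled.*

The lower bounds are Lemmas 6 and 7 and Theorem 9. Since $\delta^*$ is nonincreasing, they exclude a throughput-optimal policy of any size outside the pooled class. The upper bounds are in Section 7.

For multiserver jobs, only the two extremes occur.

**Corollary 2.** *Suppose there is a single resource. If every normalized schedule satisfies $\sum_iu_i\le1$, then some pMSR policy is throughput-optimal. Otherwise $\delta^*(N)=\Theta(1/N)$.*

*Proof.* Running $\beta_i$ jobs of type $i$ takes more than half of the resource. So a conflict graph, if it exists, is complete. This happens exactly when $\mathcal P$ is the standard simplex. ∎

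**Where the rates come from.** The following is only intuition. An $N$-state chain can barely distinguish arrival rates that differ by a factor $1+1/N$. In an irregular system, some schedule must be switched on sharply, and this costs $1/N$.

In a crossed system, the policy only has to imitate a corner of a function that stays positive. A small correction, given by a polynomial of degree about $\log N$, then gains a logarithm. In a nested system, the corner matters only where one group of jobs takes all but a $1/N$ share of the server. This gains a further power of $N$.

## 5 MSR Policies as Rational Functions

### 5.1 From Policies to Functions

We first check that the stability criterion of [1] holds when arrivals drive the chain.

**Lemma 3.** *The system is stable if $\bar u_i(x)>x_i$ for all $i$. It is unstable if $\bar u_i(x)<x_i$ for some $i$.*

*Proof.* See Appendix A. ∎

Write $\otimes$ for the coordinatewise product and $\|\cdot\|$ for the maximum norm.

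**Lemma 4.** *For a policy with at most $N$ states, let $f(x)$ be the stationary mean of a $[0,1]$-valued function of the state. Then $f=A/Z$, where $A$ and $Z-A$ are polynomials of degree less than $N$ with nonnegative coefficients. For $x>0$, $Y\in\{A,Z\}$ and complex $\xi$,*

$$|Y(x\otimes(1+\xi))-Y(x)|\le(e^{N\|\xi\|}-1)\,Y(x).\tag{1}$$

*For real $\xi$ with $\|\xi\|\le1/2$,*

$$e^{-3N\|\xi\|}f(x)\le f(x\otimes(1+\xi))\le e^{3N\|\xi\|}f(x).\tag{2}$$

*Proof.* We use the Markov chain tree theorem (see [9]). It says that a state's stationary probability is proportional to the sum, over spanning trees directed toward that state, of the product of the rates on the tree. This gives $A$ and $Z$.

Inequality (1) holds monomial by monomial. For real $\|\xi\|\le1/2$, each monomial changes by a factor between $e^{-2N\|\xi\|}$ and $e^{N\|\xi\|}$, which gives (2). ∎

### 5.2 From Functions to Policies

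A *formula* is an expression built from the $x_i$ and positive constants using addition, multiplication and division. Its *size* is its number of leaves. Subtraction is not allowed.

**Lemma 5.** *Let $\varepsilon>0$. Let $y_u$ be formulas of total size at most $n$, indexed by some set of normalized schedules, such that*

$$\frac{\sum_uy_u(x)\,u}{\sum_uy_u(x)}\ge x-\varepsilon\mathbf 1\qquad\text{for all }x\in\mathcal P_+.$$

*Then $\delta^*(2n+C)\le3K\varepsilon$ in all three preemption models, where $C$ depends only on the system.*

*Proof.* Assume $3K\varepsilon<1$ and put $x'=x+3\varepsilon\mathbf 1$. If $\rho(x)\le1-3K\varepsilon$, then $x'$ lies in the compact set $\mathcal P\cap[3\varepsilon,1]^K$. All approximations below are uniform on this set.

For a formula $X$ of size $j$, we build an irreducible chain with at most $2j$ states. It has two marked states $s,t$ whose stationary ratio $\pi_t/\pi_s$ is as close to $X(x')$ as we wish.

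- For a leaf, use two states, with rate $X(x')$ from $s$ to $t$ and rate $1$ back.
- For a reciprocal, exchange $s$ and $t$.
- For a product, identify $t$ of the first chain with $s$ of the second. Gluing at one state preserves the stationary ratios within each chain.
- For a sum, identify the two states $s$. Add a new state $t$, with rate $\alpha$ from each of the old states $t_1,t_2$ to $t$, and rate $\alpha$ from $t$ to $s$. Balance gives $\pi_t=\pi_{t_1}+\pi_{t_2}$. As $\alpha\to0$, the ratios among the old states tend to their previous values.

Glue the chains for all the $y_u$ at $s$, and give every state the empty schedule. Multiply all rates by one small constant, so that they can be realized by timers and thinned arrivals.

Next attach to each terminal $t_u$ a working state with schedule $u$. It is entered from $t_u$ at rate $1$. It is left at rate $\alpha'$, along a route that empties the schedule and returns to $t_u$. This obeys the rules of each preemption model and preserves the old ratios.

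The working state has weight $\pi_{t_u}/\alpha'$, and each route state has weight $O(\pi_{t_u})$. As $\alpha'\to0$, the stationary distribution concentrates on the working states in proportion to the $\pi_{t_u}$. So we can arrange that $\bar u(x)\ge x'-2\varepsilon\mathbf 1>x$, and Lemma 3 applies. ∎

Our substitute for subtraction is

$$X\ominus_nY=\frac{X}{1+Y/X+\dots+(Y/X)^{n-1}}.$$

By Horner's rule, this formula uses $O(n)$ copies of $X$ and $Y$. It is at most $X$, and summing the geometric series gives

$$0\le(X\ominus_nY)-(X-Y)^+\le\min\{Y/n,\;X(Y/X)^n\}.\tag{3}$$

## 6 Capacity Loss Bounds for MSR Policies

The bounds in this section apply to every policy of Section 3.2, and hence to all three preemption models. Throughout, $p$ has at most $N$ states and $\delta>\delta(p)$. Lemma 3 gives

$$\bar u(x)\ge x\qquad\text{whenever }x>0\text{ and }\rho(x)\le1-\delta.\tag{4}$$

A set $J$ of types defines a *subsystem*. Its polytope $\mathcal P_J$ is both the section and the projection of $\mathcal P$ on these coordinates. Replace the arrivals outside $J$ by timers corresponding to $x_i=\zeta$. This turns $p$ into a policy for the subsystem with loss at most $\delta(p)+K\zeta$. Letting $\zeta\to0$ shows that a lower bound for a subsystem holds for the whole system.

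### 6.1 Irregular Systems

A *crease* consists of points $a\in\mathcal P_+$ and $b\in\mathcal P$, and two inequalities $w\cdot x\le1$ and $w'\cdot x\le1$ valid on $\mathcal P$. We require $w\ge0$, $w'>0$ and

$$w\cdot a=w'\cdot a=w'\cdot b=1>w\cdot b.$$

**Lemma 6.** *If the system has a crease, then $\delta^*(N)=\Omega(1/N)$.*

*Proof.* We may assume $\delta$ is smaller than a suitable constant. Let $x_t=(1-\delta)(a+t(b-a))$ for $0\le t<1$, and let $f=1-w\cdot\bar u$.

By (4), the vector $\bar u(x_t)-x_t$ is nonnegative. Its inner product with $w'$ is at most $\delta$, so its inner product with $w$ is $O(\delta)$. Therefore

$$f(x_0)\le\delta,\qquad f(x_t)\ge(1-\delta)\,t\,(1-w\cdot b)-O(\delta).$$

For some $t=O(\delta)$ we get $f(x_t)\ge3\delta$. Since $a>0$, we have $x_t=x_0\otimes(1+\xi)$ with $\|\xi\|=O(\delta)$. Now (2) gives $3\le e^{O(N\delta)}$. ∎

**Lemma 7.** *Every irregular system has a subsystem with a crease.*

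*Proof.* Suppose that no subsystem has a crease. Define $G$ by joining $i$ and $j$ when $e_i+e_j\notin\mathcal P$. Every facet of $\mathcal P$ other than $x_i\ge0$ has the form $w'\cdot x\le1$ with $w'\ge0$.

Take such a facet, and let $J$ be the support of $w'$. It projects to a facet $F$ of $\mathcal P_J$. Suppose $F$ is not the whole simplex $\{x\ge0:w'\cdot x=1\}$. Then its relative boundary contains a positive point $a$, which lies on another facet $w\cdot x\le1$. Any $b$ in the relative interior of $F$ completes a crease. So $F$ is the whole simplex. Since $e_i\in\mathcal P\subseteq[0,1]^K$, this forces $w'=\mathbf 1_J$, and $J$ is a clique.

Next take a nonzero vertex $a$, and let $J$ be its support. The normal cone of $\mathcal P_J$ at $a$ is full-dimensional and lies in the nonnegative orthant. Suppose it is not the whole orthant. Then its boundary contains a positive $w'$, which is also maximized at some $b\ne a$. Take $w$ in the interior of the cone and scale so that $w\cdot a=w'\cdot a=1$. This is a crease. So $a$ maximizes every coordinate in $J$. Hence $a=\mathbf 1_J$, and $J$ is independent.

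Thus every vertex is the indicator of an independent set, and every such indicator satisfies all facet inequalities. So $G$ is the conflict graph. An induced 4-path $1,2,3,4$ would give the crease

$$a=w'=\tfrac12\mathbf 1,\qquad b=e_1+e_4,\qquad w=e_2+e_3.$$

Hence the system is not irregular. ∎

### 6.2 Nested and Crossed Systems

Here we need a smoothness estimate below the scale $1/N$.

**Lemma 8.** *Let $f$ be as in Lemma 4, and let $F(t)=f(x\otimes(1+t\xi))$ with $x>0$, $\xi$ real and $\|\xi\|\le1$. Let $a\ge N^{-2}$. Consider either of two cases:*

1. $\Lambda=\log\log N$ *and* $I=[-\tfrac12,\tfrac12]$;
2. $\Lambda=\log N$ *and* $I=[0,\tfrac12]$.

*Put $r=1/(N\Lambda)$, and suppose that $|F(t)-F(0)|\le2a(r+|t|)$ on $I$. There is an absolute constant $C_0\ge1$ such that, for large $N$ and $|z|\le1/2$,*

$$|F(rz)-F(0)-rzF'(0)|\le C_0\,a\,r\,z^2.$$

*Proof.* See Appendix B. ∎

**Theorem 9.** *Suppose the system has a conflict graph. An induced 3-path implies $\delta^*(N)=\Omega(1/(N^2\log\log N))$. An induced 4-cycle implies $\delta^*(N)=\Omega(1/(N\log N))$.*

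*Proof for the 3-path.* Pass to the subsystem, with center $3$ and ends $1,2$. Its load is $\max(x_1,x_2)+x_3$. Let $f=1-\bar u_3$. At load $1-\delta$, (4) gives

$$\max(x_1,x_2)\le f(x)\le\max(x_1,x_2)+\delta.\tag{5}$$

Use case 1 of Lemma 8, with $a=1/(100N)$, $x=(a,a,1-\delta-a)$ and $\xi=e_1$. We may assume $\delta\le ar$. For $-1/2\le t\le0$, (5) gives $|F(t)-a|\le\delta$.

For $0<t\le1/2$, compare with the point $x'=(a+at,\,a,\,1-\delta-a-at)$. It has load $1-\delta$, so $f(x')\le2a$. The two points differ only in the third coordinate, by a relative amount at most $2at$. By (2),

$$|F(t)-f(x')|\le2a(e^{6Nat}-1)\le at/2.$$

Hence $|F(t)-a-at^+|\le\delta+at^+/2$ on $I$, and Lemma 8 applies. For $0<z\le1/2$,

$$arz/2-4\delta\le F(rz)+F(-rz)-2F(0)\le2C_0arz^2.$$

Taking $z=1/(8C_0)$ gives $\delta=\Omega(ar)$.

*Proof for the 4-cycle.* Label the subsystem so that its load is $\max(x_1,x_2)+\max(x_3,x_4)$. Let $f$ be the stationary mean of $\max(u_1,u_2)$. Then (5) again holds at load $1-\delta$.

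Use case 2 of Lemma 8, with $a=1$ and $x=\frac{1-\delta}2\mathbf 1$. We may assume $\delta\le r$. Consider the five directions $\xi=-e_1,\dots,-e_4$ and $\xi=(1,1,-1,-1)$. Along each of them the load stays $1-\delta$ for $t\in I$. The quantity $\max(x_1,x_2)$ is constant in the first four, and has slope $(1-\delta)/2$ in the fifth.

By (5) and Lemma 8, each of the five derivatives $F'(0)$ is within $\delta/(rz)+C_0z$ of the corresponding slope. But $F'(0)$ is linear in $\xi$, so the fifth derivative is a signed sum of the other four. Therefore

$$(1-\delta)/2\le5\delta/(rz)+5C_0z.$$

Taking $z=1/(40C_0)$ gives $\delta=\Omega(r)$. ∎

## 7 Choosing an MSR Policy with Low Capacity Loss

By Lemma 5, each upper bound only requires formulas of size $O(n)$ with the right error $\varepsilon$.

### 7.1 Pooled Systems

A graph with no induced 3-path is a disjoint union of cliques, which we call pools. Mark each type-$i$ arrival with probability proportional to $1/(\mu_i\beta_i)$. Each pool remembers the type $i$ of its last marked arrival and schedules $\beta_i$ jobs of that type.

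For $i$ in pool $J$, this gives $\bar u_i=x_i/x(J)$, which exceeds $x_i$ when $\rho(x)<1$. So this pMSR policy is throughput-optimal. Its schedule probabilities are formulas of constant size that satisfy Lemma 5 for every $\varepsilon>0$. Hence $\delta^*(N)=0$ for large $N$ in the other two models as well.

### 7.2 Arbitrary Systems

**Theorem 10.** *Every system has $\delta^*(N)=O(1/N)$.*

*Proof.* A *basis* $B$ is a set of $K$ linearly independent vertices on a common facet $w\cdot x\le1$. Write $x=\sum_{u\in B}c_{B,u}(x)\,u$. On $\mathcal P$ we have $\sum_uc_{B,u}(x)=w\cdot x\le1$. By Carathéodory's theorem, every $x\in\mathcal P_+$ has a basis in which all its coordinates are nonnegative.

Write $c_{B,u}=X_{B,u}-Y_{B,u}$, where both terms are linear forms with positive coefficients. Define

$$\omega_B=\prod_{u\in B}\frac{X_{B,u}^n}{X_{B,u}^n+Y_{B,u}^n},\qquad y_u=\frac{\sum_{B\ni u}\omega_B\,(X_{B,u}\ominus_nY_{B,u})}{\sum_B\omega_B}.$$

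These formulas have size $O(n)$. The basis with nonnegative coordinates shows that $\sum_B\omega_B\ge2^{-K}$.

By (3), $\sum_uy_uu\ge x$. Also, dropping subscripts,

$$\omega_B\,(Y-X)^+\le(X/Y)^n(Y-X)^+\le Y/n.$$

Together with (3) and $c^+=c+(Y-X)^+$, this gives $\sum_uy_u\le1+O(1/n)$. Lemma 5 applies with $\varepsilon=O(1/n)$. ∎

The formulas have a simple meaning. Both $X^n/(X^n+Y^n)$ and $(X\ominus_nY)/X$ are gambler's-ruin probabilities for a counter that rises at rate $X$ and falls at rate $Y$. The state count is linear because such tests are chained one after another, so their sizes add.

### 7.3 Selecting the Largest Linear Form

To beat $1/N$, we need sharper tests. Fix a small constant $c>0$ and put

$$d=2\lceil c\log n\rceil,\qquad k=\lceil n/d\rceil.$$

A *signed formula* is a difference of two formulas. Its *amplitude* is the supremum of their sum over $\mathcal P_+$. All linear forms below are nonzero and have nonnegative coefficients.

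A *comparator* for two linear forms is a signed formula of size $O(n)$ and amplitude $e^{O(d)}$, with values in $[0,1]$ on $\mathcal P_+$. The constant in $O(d)$ must not depend on $c$. We read the value as the probability that the first form wins. A fixed polynomial in finitely many comparators again has size $O(n)$ and amplitude $e^{O(d)}$.

**Lemma 11.** *Let $\ell,\ell'$ be linear forms. The following comparators exist, with bounds that are uniform on $\mathcal P_+$.*

1. *One whose winner $W$ satisfies*
$$\mathbb E[\log(\max(\ell,\ell')/W)]=O(1/(n\log\log n)).$$
2. *If $\ell,\ell'\le1$ on $\mathcal P$ and $\eta>0$ is fixed, one whose winner satisfies*
$$\mathbb E[1-W]\le(1+\eta)\min(1-\ell,1-\ell')+O(1/(n\log n)).$$

*Proof.* See Appendix C. ∎

Given a bounded number of forms $\ell_1,\dots,\ell_M$ and a comparator for each pair, hold a knockout. The first champion is $\ell_1$, and the current champion meets $\ell_2,\dots,\ell_M$ in turn. Let $W$ be the index of the final champion, and let $\ell_*=\max_j\ell_j$.

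The probabilities of this knockout involve subtraction, so a policy cannot run it directly. The next lemma uses it to make a small correction to an ordinary formula.

**Lemma 12.** *Let $f_1,\dots,f_M$ be formulas of size $O(\sqrt n)$. For small enough $c$ and large $n$, there is a formula $F$ of size $O(n)$ with $F=O(\max_jf_j)$ on $\mathcal P_+$ and the following property. Suppose that at $x\in\mathcal P_+$ there are numbers $S\ge\ell_*$ and $\varphi\in[n^{-1/20}S,S]$ with*

$$|f_j-\varphi|\le\ell_*-\ell_j+S/n^2\qquad\text{for all }j.$$

*Then $|F-\varphi|\le\mathbb E[\ell_*-\ell_W]+O(Sn^{-3/2})$ at $x$.*

*Proof.* See Appendix D. ∎

**Corollary 13.** *The maximum of a bounded number of linear forms is approximated on $\mathcal P_+$, with relative error $O(1/(n\log\log n))$, by a formula of size $O(n)$.*

*Proof.* Use the first comparator of Lemma 11, with $f_j=\ell_j$ and $S=\varphi=\ell_*$. The logarithmic losses of the rounds add, and $\ell_*-\ell_W\le\ell_*\log(\ell_*/\ell_W)$. ∎

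### 7.4 Nested Systems

**Theorem 14.** *A nested system has $\delta^*(N)=O(1/(N^2\log\log N))$.*

*Proof.* A graph with no induced 4-path or 4-cycle comes from a rooted forest on its vertices: two vertices are adjacent exactly when one is an ancestor of the other [12].

Let $a_j$ be the sum of $x$ over $j$ and its ancestors. Let $r_j$ be the largest weight of a downward path starting at a child of $j$, with $r_j=0$ at leaves. Then $a_j+r_j\le1$ on $\mathcal P_+$.

Corollary 13 approximates each positive $r_j$ within a factor $e^{\pm\eta}$, where $\eta=O(1/(n\log\log n))$. Multiply this approximation by $e^{2\eta\,\mathrm{height}(j)}$ to get $\hat r_j$, and set $\hat r_j=0$ at leaves. Then

$$\hat r_j\le(1+O(\eta))r_j,\qquad \hat r_j\ge x_i+\hat r_i\quad\text{for every child }i\text{ of }j.$$

Put

$$g(a)=1+a+\dots+a^{n-1},\qquad H(a,r)=\frac{r}{a^n+r\,g(a)},\qquad h_j=H(a_j,\hat r_j).$$

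Each $h_j$ is zero or a formula of size $O(n)$. We claim that

$$h_j\ge x_i+h_i-O(\eta/n)\qquad\text{for every child }i\text{ of }j.\tag{6}$$

This includes the roots $i$, if we give them a virtual parent with $a_j=0$ and $h_j=1$.

With $\sigma=1-a-r$, direct calculation gives $a^n+rg(a)=1-\sigma g(a)$ and

$$a+H(a,r)=1-D_\sigma(a),\qquad D_\sigma(a)=\frac{\sigma a^n}{1-\sigma g(a)}.$$

Take $\sigma=1-a_i-\hat r_i$. Since $H$ is nondecreasing in $r$, we have $h_j\ge H(a_j,x_i+\hat r_i)$. Therefore

$$h_j-x_i-h_i\ge D_\sigma(a_i)-D_\sigma(a_j).$$

If $\sigma\ge0$, then $D_\sigma$ is nondecreasing on $[0,a_i]$, so the right side is nonnegative. If $\sigma<0$, then $|\sigma|\le\hat r_i-r_i=O(\eta)(1-a_i)$. In that case the right side is at least

$$\sigma a_i^n\ge-O(\eta)(1-a_i)a_i^n\ge-O(\eta/n).$$

This proves (6).

Now offer the server to every root. A vertex $j$ that receives an offer accepts with probability $x_j/(x_j+h_j)$. Otherwise it passes the offer to all its children. The accepting vertices form an independent set, and each possible outcome has a probability given by a formula of size $O(n)$.

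By (6) and induction on depth, $j$ receives an offer with probability at least $x_j+h_j-O(\eta/n)$. So it accepts with probability at least $x_j-O(\eta/n)$. Apply Lemma 5. ∎

### 7.5 Crossed Systems

**Theorem 15.** *A crossed system has $\delta^*(N)=O(1/(N\log N))$.*

*Proof.* A graph with no induced 4-path is built from single vertices by disjoint unions and complete joins [13]. Fix a binary tree for this construction, and identify each node $v$ with the set of types below it. Put $\varepsilon=1/(n\log n)$.

**Budgets.** Call numbers $h_v$ a *budget* if:

- $h_{\rm root}\le1$, and $h_{\{i\}}\ge x_i$ at each leaf;
- $h_v\ge h_a+h_b$ at a join with children $a,b$;
- $h_v\ge\max(h_a,h_b)$ at a union with children $a,b$.

It suffices to find formulas of size $O(n)$ that are within $O(\varepsilon)$ of a budget at every $x\in\mathcal P_+$. To see this, activate the root. An active union activates both children. An active join activates $a$ with probability $h_a/(h_a+h_b)$, and otherwise activates $b$. By induction, $v$ is active with probability at least $h_v-O(\varepsilon)$. The active leaves form an independent set, so Lemma 5 applies.

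**A family of budgets.** Let $\rho_v$ be the largest weight of a clique inside $v$. These numbers form a budget. Let $o_v$ be the largest value of $x(C\setminus v)$ over cliques $C$ that meet $v$. Equivalently, $o_v$ is the sum of $\rho_b$ over the branches $b$ that hang off the joins above $v$. One clique attains both maxima, so $s_v=1-\rho_v-o_v\ge0$.

A child $a$ of a join $v$ has $s_a=s_v$. A child $a$ of a union $v$ has $s_a=s_v+\rho_v-\rho_a$.

Put $\eta=1/(12K)$. Let $\theta_v$ be $3\eta$ times the number of nodes in the subtree of $v$, so that $\theta_v<1/2$. Put $\varphi_v=\rho_v+\theta_vs_v$. We claim that any numbers $g_v$ with

$$|g_v-\varphi_v|\le\eta s_v\tag{7}$$

form a budget with $g_v\ge\rho_v$. The root and leaf conditions are immediate. At a join,

$$g_a+g_b\le\rho_v+(\theta_a+\theta_b+2\eta)s_v=\rho_v+(\theta_v-\eta)s_v\le g_v.$$

At a union,

$$g_a\le\rho_a+(\theta_a+\eta)(s_v+\rho_v-\rho_a)\le\rho_v+(\theta_a+\eta)s_v\le g_v.$$

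**Computing $g_v$ when $\rho_v$ is not small.** For each clique $C$ meeting $v$, put $\ell_C=x(C)$ and

$$f_C=(1-\theta_v)\,x(C\cap v)+\theta_v\big(1\ominus_{\lceil\sqrt n\rceil}x(C\setminus v)\big).$$

The last bracket is read as $1$ if $C\subseteq v$. Note that $f_C\le1$ and $\ell_*=1-s_v$.

Hold a knockout with the second comparator of Lemma 11, taking its parameter $\eta'$ so that $(1+\eta')^M\le1+\eta$. Induction on the rounds gives $\mathbb E[\ell_*-\ell_W]\le\eta s_v+O(\varepsilon)$. Let $F_v=O(1)$ be the formula from Lemma 12.

Suppose $\rho_v\ge n^{-1/20}$. Then $x(C\setminus v)\le1-n^{-1/20}$, so the error in (3) is below $n^{-2}$. Since $\varphi_v=(1-\theta_v)\rho_v+\theta_v(1-o_v)$, we get

$$|f_C-\varphi_v|\le\ell_*-\ell_C+n^{-2}.$$

Lemma 12 with $S=1$ shows that $F_v=g_v+O(\varepsilon)$ for some $g_v$ satisfying (7). If instead $\rho_v<n^{-1/20}$, simply set $g_v=\varphi_v$.

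**Blending.** Let $\hat\rho_v$ approximate $\rho_v$ as in Corollary 13. Define

$$\kappa_v=\frac{x(v)^{100}}{x(v)^{100}+n^{-3}},\qquad h_v=\kappa_vF_v+(1-\kappa_v)\hat\rho_v.$$

Both $\kappa_v$ and $1-\kappa_v$ are formulas, so $h_v$ is a formula of size $O(n)$.

If $\rho_v<n^{-1/20}$, then $\kappa_v=O(n^{-2})$. In all cases $(1-\kappa_v)x(v)\le n^{-3/100}$, so $(1-\kappa_v)|\hat\rho_v-\rho_v|=O(n^{-1.03})$. Hence

$$h_v=\rho_v+\kappa_v(g_v-\rho_v)+O(\varepsilon).$$

The numbers $\rho_v+\kappa_v(g_v-\rho_v)$ form a budget. Indeed, $(\rho_v)$ and $(g_v)$ are budgets, $g_v\ge\rho_v$, and a child's $\kappa$ never exceeds its parent's. ∎

This completes the proof of Theorem 1.

## 8 Conclusion

The throughput-optimality of the MSR class passes to a single preemptive policy exactly when the server splits into independent time-shared pools. In every other system, a policy that listens to arrivals approaches full capacity at one of three rates, whatever the preemption model.

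The results have limitations. The constants depend on the schedule polytope, and our constructions can be exponentially large in $K$. Lemma 5 uses very slow timers, so the resulting policies may have large response times. In pooled systems without free preemption, we show that the infimum of the loss is zero, but not that it is attained. A natural next question is how many states a single policy needs in order to achieve both small loss and near-optimal response time.

## Appendix A: Proof of Lemma 3

The number of type-$i$ jobs is at least the number of their arrivals minus the number of their potential completions. If $\bar u_i<x_i$, its mean therefore grows linearly.

For the converse, we use the test function of [14]. Let $\gamma=\mu_i\beta_i(\bar u_i-x_i)>0$, and let $U(s)$ be the number of type-$i$ slots in state $s$. The generator $\mathbf G$ of the chain is finite and irreducible, so there is a function $\Delta$ with $\mathbf G\Delta=\mu_i(U-\mathbb E U)$.

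The process $Q_i+\Delta$ has drift $-\gamma+\mu_i(U-Q_i)^+$. It makes bounded jumps at a bounded rate, even when a jump changes both terms. So $(Q_i+\Delta)^2$ has drift at most $-2\gamma Q_i+C$ for some finite $C$. Dynkin's formula bounds the limiting time average of $\mathbb E[Q_i]$ by $C/(2\gamma)$. ∎

## Appendix B: Proof of Lemma 8

Write $Z(t)$ for $Z(x\otimes(1+t\xi))$, and set

$$\Psi(z)=\frac{F(rz)-F(0)}{ar}\cdot\frac{Z(rz)}{Z(0)}.$$

This is a real polynomial. By (1) and the hypothesis, for large $N$,

$$|\Psi(z)|\le N^4e^{|z|/\Lambda}\quad(z\in\mathbb C),\qquad|\Psi(z)|\le2(1+|z|)e^{|z|/\Lambda}\quad(rz\in I).$$

Let $\nu=1$ in case 1 and $\nu=2$ in case 2, and put $R=\log N$. Consider the subharmonic function $v(w)=\log|\Psi(w^\nu)|$ on the upper half-disc of radius $R$. On the arc, $v\le4R+R^\nu/\Lambda\le5R$. At a point $y$ of the diameter we have $ry^\nu\in I$, so

$$v(y)\le\psi(y):=\log\big(2+2|y|^\nu\big)+|y|^\nu/\Lambda.$$

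The harmonic measure of the arc at $w$ is $\frac2\pi\arg\frac{R+w}{R-w}$. By the maximum principle, $v$ is at most $5R$ times this measure plus the half-plane Poisson integral of $\psi\mathbf 1_{[-R,R]}$.

For $|w|\le1$, the harmonic measure is $O(1/R)$, and the Poisson kernel is $O(y^{-2})$ for $|y|\ge2$. Therefore, in both cases,

$$v(w)\le O(1)+O\Big(\frac1\Lambda\int_2^Ry^{\nu-2}\,dy\Big)=O(1).$$

Since $\Psi$ has real coefficients, it follows that $\Psi$ is bounded by an absolute constant on the whole unit disc.

On that disc, (1) gives $|Z(rz)/Z(0)-1|\le e^{1/\Lambda}-1\le1/2$ for large $N$. So $(F(rz)-F(0))/(ar)$ is analytic there and bounded by an absolute constant. Cauchy's estimates complete the proof. ∎

## Appendix C: Proof of Lemma 11

We use a standard consequence of the Bernstein–Walsh inequality. A polynomial of degree $O(d)$ that is $O(1)$ on $[0,1]$ has coefficients of size $e^{O(d)}$.

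**Part 1.** For $1\le j\le d/2$, let $b_j=\tan\frac{(2j-1)\pi}{2d}$. These numbers are permuted by $b\mapsto1/b$. Define

$$\Pi(t)=\prod_j(b_j+t),\qquad V(s)=\Pi(is)\Pi(-is),\qquad R(s)=(1-s^2)\frac{\Pi(is)^2+\Pi(-is)^2}{2V(s)}.$$

For $s\in[-1,1]$ we have $|R(s)|\le1-s^2$. For $t>0$, put

$$\kappa(t)=\frac{2\Pi(t)\Pi(-t)}{(1+t^2)(\Pi(t)^2+\Pi(-t)^2)},\qquad\text{so that}\qquad|\kappa(t)|\le\frac{\min\{1,\,2|\Pi(-t)/\Pi(t)|\}}{1+t^2}.$$

We claim that $\int_0^\infty|\kappa|\,dt=O(1/(d\log d))$. By the symmetry $t\mapsto1/t$, it suffices to integrate $|\Pi(-t)/\Pi(t)|$ over $[0,1]$. Each factor $|b_j-t|/(b_j+t)$ is at most $1$, and is at most $e^{-2t/b_j}$ when $t\le b_j$. For $j\le d/3$ we have $j/d\le b_j=O(j/d)$.

- For $t\le d^{-1/2}$, the indices $\sqrt d\le j\le d/3$ bound the product by $e^{-\Omega(td\log d)}$.
- For $d^{-1/2}\le t\le1$, the indices $d/4+1\le j\le d/3$ have $1\le b_j\le\sqrt3$. They bound the product by $e^{-\Omega(\sqrt d)}$.

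Integrating these bounds proves the claim.

Now define

$$S(s)=\frac2\pi\int_0^\infty\frac{s\,(1-\kappa(t)R(s))}{s^2+t^2}\,dt.$$

Without the term $\kappa R$, the integral equals $\operatorname{sgn}s$. Hence, for $0<|s|\le1$,

$$|S(s)-\operatorname{sgn}s|\le(1-s^2)\min\Big\{1,\;O\Big(\frac1{|s|\,d\log d}\Big)\Big\}.\tag{8}$$

For each $t$, the expression $V(s)(1-\kappa(t)R(s))$ is an even polynomial in $s$ of degree at most $d+2$ that vanishes at $s=it$. It is therefore divisible by $s^2+t^2$. So $VS$ is a polynomial of degree at most $d+1$.

Substitute $s=(\tau-1)/(\tau+1)$. The zeros $\pm ib_j$ of $V$ become the roots of $\tau^d=-1$. Thus

$$S=\frac{T(\tau)}{(1+\tau)(1+\tau^d)}$$

for a polynomial $T$ of degree at most $d+1$. By (8), $|S|\le2$, so $|T|\le8$ on $[0,1]$ and its coefficients are $e^{O(d)}$.

Take $\tau=(\ell/\ell')^k$. Split $T$ by the signs of its coefficients and use Horner's rule. This makes $S$ a signed formula of size $O(dk)=O(n)$. Its amplitude is $e^{O(d)}$, because every power $\tau^j$ with $j\le d+1$ is at most the denominator.

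Since $|\log\tau|\le2|s|/(1-s^2)$, (8) gives

$$|\log(\ell/\ell')|\cdot|S-\operatorname{sgn}s|=O\Big(\frac1{kd\log d}\Big)=O\Big(\frac1{n\log\log n}\Big).$$

Finally, let $y=(1+S)/2$ and take the comparator $3y^2-2y^3$. This polynomial maps $[-\frac12,\frac32]$ into $[0,1]$, is Lipschitz there, and fixes $0$ and $1$. So the smaller form wins with probability $O(|S-\operatorname{sgn}s|)$, which proves part 1.

**Part 2.** Let $T_d$ be the Chebyshev polynomial, and let

$$\Phi(\sigma)=\frac{1-T_d(1-2\sigma)}{2d^2\sigma}.$$

This is the normalized Fejér kernel. It is a polynomial with $\Phi(0)=1$ and $0\le\Phi(\sigma)\le\min\{1,1/(d^2\sigma)\}$ on $[0,1]$. So

$$\Gamma(z)=\frac{1-z\Phi(1-z)}{1-z}$$

is a polynomial of degree $d-1$. Its coefficients are partial sums of those of the numerator, so they are $e^{O(d)}$. Put

$$A=\ell^k,\qquad A'=(\ell')^k,\qquad z=\frac{2AA'}{A+A'},\qquad y=\frac12+\frac{A-A'}{2(A+A')}\,\Gamma(z).$$

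Since $0<z\le1$, $y$ is a signed formula of size $O(n)$ and amplitude $e^{O(d)}$. It equals $1/2$ when $\ell=\ell'$, and exchanging the forms replaces it by $1-y$.

So assume $\ell<\ell'$, and write $s=1-\ell$ and $s'=1-\ell'$. Direct calculation gives

$$y=(1-\zeta)y_0+\frac\zeta2,\qquad\zeta=z\Phi(1-z),\qquad y_0=\frac{1/A'-1}{(1/A-1)+(1/A'-1)}.$$

In particular, $y\in[0,1]$. The function $s\mapsto(1-s)^{-k}-1$ is convex, vanishes at $0$, and is at least $ks$. Hence $y_0\le s'/(s+s')$. Also $z\le2A$ and $1-z\ge(1-A)/2$, so

$$\zeta s\le\frac{4sA}{d^2(1-A)}\le\frac4{kd^2}=O\Big(\frac1{n\log n}\Big).$$

Our comparator is the majority polynomial $M_J(y)=\Pr[\mathrm{Bin}(2J+1,y)>J]$, for a constant $J$. It is increasing and Lipschitz, and $M_J(y)\le(4y(1-y))^J$ for $y\le1/2$. Therefore

$$\mathbb E[1-W]=s'+(s-s')M_J(y)\le s'+(s-s')\,M_J\Big(\frac{s'}{s+s'}\Big)+O\Big(\frac1{n\log n}\Big).$$

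The middle term on the right vanishes if $s'=0$. Otherwise, with $t=s/s'$, it is at most

$$s'(t-1)\Big(\frac{4t}{(1+t)^2}\Big)^J.$$

The factor multiplying $s'$ tends to zero uniformly in $t\ge1$ as $J\to\infty$. Choose $J$ so that it is at most $\eta$. ∎

## Appendix D: Proof of Lemma 12

Let $L=\lceil n^{1/4}\rceil$, and define

$$B=\frac{\sum_j\ell_j^{L^3}f_j}{\sum_j\ell_j^{L^3}},\qquad D_j=\frac{f_j+B}{L}\cdot\frac{f_j^L-B^L}{f_j^L+B^L}.$$

The formula $B$ has size $O(n^{3/4})$. So $D_j$ is a signed formula of size $O(n)$, whose two parts sum to $(f_j+B)/L$.

Each $\Pr[W=j]$ is a fixed polynomial in the comparators. Hence $\mathbb E[D_W]=X-Y$ for formulas $X,Y$ of size $O(n)$. For small enough $c$ and large $n$,

$$X+Y\le\frac{e^{O(d)}}{L}\max_jf_j\le n^{-1/5}\max_jf_j.$$

Set $F=(B+X)\ominus_{20}Y$. It has size $O(n)$, and $F\le B+X=O(\max_jf_j)$.

Now take a point as in the statement. Since $(1-t)t^{L^3}\le L^{-3}$ on $[0,1]$, we have

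$$|B-\varphi|=O(Sn^{-3/4}),\qquad B/\varphi=1+O(n^{-7/10}).$$

Also $f_j\le3S$, so $Y/(B+X)=O(n^{-3/20})$. By (3),

$$F=\mathbb E[B+D_W]+O(Sn^{-3}).$$

Put $\vartheta=\log(f_j/B)$. Then $B+D_j=\tau f_j+(1-\tau)B$, where

$$\tau=\frac{\tanh(L\vartheta/2)}{L\tanh(\vartheta/2)}\in[0,1],\qquad1-\tau\le\frac{L^2\vartheta^2}{12},$$

and $\tau=1$ if $\vartheta=0$.

If $|f_j-\varphi|\ge|B-\varphi|$, then $|B+D_j-\varphi|\le|f_j-\varphi|$. Otherwise $\vartheta=O(n^{-7/10})$, and so

$$(1-\tau)|B-\varphi|=O\big(Sn^{1/2-7/5-3/4}\big)=O(Sn^{-3/2}).$$

In both cases, $|B+D_j-\varphi|\le\ell_*-\ell_j+O(Sn^{-3/2})$. Averaging over the winner proves the lemma. ∎
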